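# Robust Virtual Decomposition Control with Lipschitz Feedback and the Standard Required Velocity Needs an A Priori Parameter Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Virtual decomposition control (VDC) certifies a robot through a dissipation inequality called virtual stability. The exoskeleton controller of Hejrati and Mattila satisfies this inequality for every physically consistent operator, without parameter bounds, and is intended to withstand any bounded human torque. We show that no choice of adaptation law achieves both goals with finite-dimensional, locally Lipschitz feedback. The setting is a serial revolute robot with ideal actuators, no force sensing, and the standard required velocity. A virtually stable controller of this kind can hold every set point against all vanishing torques, with bounded signals, if and only if the admissible inertia matrices and gravity torques are bounded. If a joint inertia is unrestricted, every such controller almost surely loses boundedness under smooth random pulses of infinite energy, however small they are. Without any regularity assumption, a transient cost of order $\Delta^p$ for an added joint inertia $\Delta$, with $p\ge1$, forces a worst-case torque rate of order at least $T^{1/(p+1)}$ by time $T$, provided the errors stay bounded. This exponent is attained on a single joint for every $p>1$.

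## I. Introduction

### A. Overview

In physical human-robot interaction, the controlled system includes a person whose inertia is unknown and whose muscles apply unmeasured torques. An exoskeleton controller should therefore accept different operators and remain well behaved under human exogenous torque (HET).

Hejrati and Mattila [1] pursue both aims within VDC [2]. They merge the human arm with the robot, constrain the error with a barrier Lyapunov function, and adapt the inertial parameters by a law that needs no upper or lower bounds. Their Theorem 4 asserts convergence under bounded HET, and its proof concludes that all signals are bounded. That proof absorbs the HET into a network bias whose ideal value is then treated as constant, so it does not cover time-varying HET.

A better adaptation law might seem enough to close this gap. We show that the obstruction lies in the stability certificate itself. A controller that is virtually stable for a heavy operator must eventually act with the corresponding high gain, even when the actual operator is light.

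### B. Related Works

*1) Parameter Bounds in VDC:* Like other passivity-based designs [3], [4], VDC makes the map from disturbance to velocity error dissipative. Its original form uses projection, with $26n$ parameter bounds for $n$ bodies [1], [2]. The natural adaptation law of Lee, Kwon, and Park [5] was brought into VDC in [6] to remove these bounds. It belongs to the family of mirror-descent laws [7]. A 2026 design [8] prevents drift by leakage and admits a constant residual in the definition of virtual stability.

*2) Drift and Its Remedies:* Instability of particular adaptive laws is classical [9], [10]. The closest earlier observation is that the Slotine-Li update contains a squared velocity, which rectifies noise and makes inertia estimates drift [11], [12]. The known remedies each give something up. Projection and switching leakage use a parameter bound, while fixed leakage and dead zones leave a residual error [13]. Desired-trajectory regressors need feedback gains that dominate the unknown dynamics [12], [14]. Karafyllis and Krstic [15] obtain boundedness and regulation to an assignable tolerance with no bound on either parameters or disturbances.

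These works analyze specific laws. Impossibility theorems for all feedback laws exist for discrete-time nonlinear plants [16], [17], where the obstruction is the growth of the nonlinearity. We know of no earlier theorem showing that passivity over an unbounded set of inertias itself forces the loss of boundedness.

We borrow the comparison of two continuations of one history from [16], [17]. Our use of one trajectory to test every admissible parameter resembles reward-regret duality in online learning [18].

### C. Aims and Contributions

The aim is to determine how far the guarantees of [1] can be strengthened while virtual stability and the required velocity are kept. Actuators are ideal throughout, and the controller has no force sensor. The contributions are as follows:

- Finite-dimensional Lipschitz feedback can be both virtually stable and robust to vanishing HET at every set point exactly when the set of operators is bounded (Theorems 1, 5, and 6). One scalar bound suffices, and it cannot be removed.
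- For the operator class of [1], every such virtually stable controller almost surely loses boundedness under any random pulse train of infinite energy. If a residual is admitted to restore boundedness, it must grow at least linearly with the inertia (Theorem 2).
- For arbitrary controllers, a smaller transient cost forces a faster growth of the worst-case torque rate, as long as the errors stay bounded. The exponent is sharp on one joint for all superlinear power-law costs (Theorems 3 and 4).

Section II fixes the model and definitions. Section III derives the inequality behind the lower bounds, which are proved in Section IV. Section V gives the matching constructions, and Section VI concludes.

## II. Mathematical Preliminaries

### A. Augmented Human-Robot Model

Consider a fixed-base serial chain with $n$ revolute joints in uniform gravity. As in [1], each link and joint carries the combined inertia of the robot and the arm. The vector $\theta\in\mathbb R^{11n}$ collects ten inertial parameters per link and one inertia per joint. The dynamics are

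$$
\mathcal T_\theta:=M_\theta(q)\ddot q+\mathcal C_\theta(q,\dot q)\dot q+\nabla U_\theta(q)=\tau+d, \tag{1}
$$

where $\tau$ is the control torque and $d$ is the HET. Both are measurable and locally bounded. The terms $M_\theta$, $\mathcal C_\theta$, and $U_\theta$ are linear in $\theta$, and smooth and periodic in $q$. The matrix $\mathcal C_\theta$ is linear in $\dot q$, and $\dot M_\theta-2\mathcal C_\theta$ is skew-symmetric.

An *operator* is a physically consistent $\theta$ with positive joint inertias, so that $M_\theta\succ0$. Let $u_i$ be the $i$th unit vector of $\mathbb R^n$. Let $\iota_i$ be the parameter vector of a unit inertia at joint $i$, so that $M_{\iota_i}=u_iu_i^T$ and $U_{\iota_i}=0$.

Parameter vectors that give the same dynamics are identified. On the resulting finite-dimensional space we use the norm

$$
\|\vartheta\|=\max_q\big(\|M_\vartheta(q)\|+|\nabla U_\vartheta(q)|\big).
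$$

Boundedness of a set $\Theta$ of operators refers to this norm.

### B. Virtual Stability

For a reference $q_d$ and a constant $\lambda>0$, put $e=q_d-q$. The standard required velocity [1, (5)] and the associated errors are

$$
\dot q_r=\dot q_d+\lambda e,\qquad s=\dot q_r-\dot q=\dot e+\lambda e,\qquad e_a=e+\lambda\int_0^te\,dt'. \tag{2}
$$

The barrier of [1] constrains $e_a=q_r-q$. At a *set point*, meaning a constant $q_d$, we also write $x=q-q_d=-e$.

A *controller* is a deterministic causal rule that produces $\tau$ from the reference and the motion. A *run* is a solution of (1) under that rule.

**Definition 1.** A controller is *virtually stable on $\Theta$* if, for each reference and each $\theta\in\Theta$, there are constants $k>0$ and $V(\theta)\ge0$ such that

$$
k\int_0^T|s|^2dt\le V(\theta)-\int_0^Ts^Td\,dt \tag{3}
$$

for every $d$ and every run of $\theta$ on any interval $[0,T]$. We call $V(\theta)$ the *transient cost*.

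Inequality (3) is what remains when the subsystem inequalities of VDC are added and the internal virtual power flows cancel. It does not require decentralization or any particular structure. The lower bounds use it only at set points.

**Definition 2.** A controller is *regular* if, at each set point, it has the form

$$
\dot\xi=f(q,\dot q,\xi),\qquad \tau=g(q,\dot q,\xi),
$$

where $\xi$ is finite-dimensional and $f,g$ are locally Lipschitz on an open set $\mathcal O$.

**Definition 3.** A run of a regular controller at a set point is *bounded* if it exists for all $t\ge0$ and $(q,\dot q,\xi)$ stays in a compact subset of $\mathcal O$. It is *successful* if, in addition, $e_a$ is bounded and $e\to0$.

For a barrier controller, a bounded run in particular stays away from the barrier.

**Remark 1.** The controller of [1] is virtually stable on the set of all operators. To see this, set the ideal network weights and biases to zero in the accompanying functions [1, (35), (46)], with the velocity error in (46) squared, and keep $d$ as an input. Then [1, (48)] gains the term $-s_id_i$, and the sum $\nu$ of the accompanying functions satisfies

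$$
\dot\nu\le-k|s|^2-s^Td,\qquad k=\min_ik_{di}. \tag{4}
$$

This holds whatever inputs the networks receive. The log-det divergence grows at most linearly when the true inertia is increased, so $V(\theta+\Delta\iota_i)=O(\Delta)$.

The networks in [1] receive the commanded torque as an input, which creates an algebraic loop. Once that input is dropped or low-pass filtered, the controller is regular.

### C. Lemmas and Assumptions

**Assumption 1.** The actuators are ideal, and the controller measures neither $\theta$ nor $d$. Runs start with $e=\dot e=0$ and with a controller state that does not depend on $\theta$. References have bounded velocity and acceleration.

This assumption holds throughout. It removes the saturation, dead zones, and unmodeled dynamics considered in [1].

Fix a smooth function $\phi:\mathbb R\to[0,1]$ that is positive on $(0,1)$ and zero elsewhere. A *pulse train* in the direction $a\ne0$ is

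$$
d(t)=a\sum_{j\ge0}\sigma_j\delta_j\,\phi(t-j),\qquad \sup_j\delta_j<\infty,\qquad \sum_j\delta_j^2=\infty, \tag{5}
$$

where the amplitudes $\delta_j\ge0$ are deterministic and the $\sigma_j$ are independent fair signs. Its energy $E(T)=\int_0^T|d|^2dt$ tends to infinity. For example, $\delta_j=\varepsilon/\sqrt{j+1}$ gives a smooth, arbitrarily small torque that tends to zero and belongs to $L_r$ for every $r>2$.

The first lemma says that a bounded regular controller cannot cancel such a torque.

**Lemma 1.** Fix an operator, a set point, a regular controller, and a pulse train. Almost surely, if the run is bounded, then for both $w=a^Tx$ and $w=a^T\dot x$,

$$
\liminf_{N\to\infty}\frac1{E(N)}\int_0^Nw^2dt>0,
$$

where $N$ ranges over the integers.

**Proof.** The proof is given in Appendix A.

## III. Exchange of Operators in the Human-Robot Model

The controller sees only the motion. A run of one operator is therefore also a run of every other operator, under a different HET.

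**Lemma 2.** Let a controller be virtually stable on $\Theta$, and let $\theta,\theta'\in\Theta$. Every run of $\theta$ satisfies

$$
\int_0^Ts^T\mathcal T_{\theta'-\theta}\,dt\le V(\theta')-\int_0^Ts^Td\,dt. \tag{6}
$$

Moreover, for a constant $C$ independent of $T$ and $\theta'$,

$$
\int_0^T|s|^2dt+\Big|\int_0^Ts^Td\,dt\Big|\le C\,(1+E(T)). \tag{7}
$$

**Proof.** By linearity, the same pair $(q,\tau)$ solves (1) for $\theta'$ with $d'=d+\mathcal T_{\theta'-\theta}$. Apply (3) to that run and discard the left side to obtain (6).

Let $S^2=\int_0^T|s|^2dt$. Inequality (3) for $\theta$ gives $kS^2\le V(\theta)+S\sqrt E$, so $S\le\sqrt E/k+\sqrt{V(\theta)/k}$. The Cauchy-Schwarz inequality now gives (7). ∎

We next evaluate the left side of (6) at a set point, where $s=-(\dot x+\lambda x)$.

### A. Rigid Body Part

For any parameter vector $\vartheta$, let $\mathcal K_\vartheta=\frac12\dot q^TM_\vartheta\dot q$. Lagrange's form of the dynamics is $\mathcal T_\vartheta=\frac d{dt}(M_\vartheta\dot q)-\nabla_q\mathcal K_\vartheta+\nabla U_\vartheta$. Multiplying by $\dot x$ and by $x$ gives the energy and virial identities, which combine to

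$$
s^T\mathcal T_\vartheta=\lambda\big(2\mathcal K_\vartheta+x^T\nabla_q\mathcal K_\vartheta-x^T\nabla U_\vartheta\big)-\frac d{dt}\big(\mathcal K_\vartheta+U_\vartheta+\lambda x^TM_\vartheta\dot x\big). \tag{8}
$$

By Taylor's theorem, the first bracket equals

$$
Q_\vartheta(x,\dot x)-x^T\nabla U_\vartheta(q_d)+O\big(|x|(|x|^2+|\dot x|^2)\big), \tag{9}
$$

where

$$
Q_\vartheta(x,\dot x)=\dot x^TM_\vartheta(q_d)\dot x-x^T\nabla^2U_\vartheta(q_d)\,x.
$$

**Lemma 3.** Suppose $\|\vartheta\|\ne0$ and $M_\vartheta(q)\succeq0$ for all $q$. Then there are a set point $q_d$ and a vector $a\ne0$ such that $Q_\vartheta\ge(a^T\dot x)^2$ identically or $Q_\vartheta\ge(a^Tx)^2$ identically.

**Proof.** If $U_\vartheta$ is constant, choose $q_d$ with $M_\vartheta(q_d)\neq0$, and then $a\ne0$ with $M_\vartheta(q_d)\succeq aa^T$.

Suppose $U_\vartheta$ is not constant. As a function of one joint angle, it has the form $c_1+c_2\cos q_i+c_3\sin q_i$. If its Hessian vanishes at a global maximizer, then $c_2=c_3=0$ on each coordinate line through that point, so these lines consist of maximizers. If this happened at every maximizer, changing one coordinate at a time would show that $U_\vartheta$ is constant.

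Hence $-\nabla^2U_\vartheta(q_d)$ is positive semidefinite and nonzero at some maximizer $q_d$. Choose $a\ne0$ with $-\nabla^2U_\vartheta(q_d)\succeq aa^T$. ∎

### B. Actuator Part

For $\vartheta=\iota_i$, the first bracket in (8) is exactly $\dot x_i^2$. If $\theta'=\theta+\Delta\iota_i\in\Theta$, then at every set point (6) becomes

$$
\lambda\Delta\int_0^T\dot x_i^2dt\le V(\theta')-\int_0^Ts^Td\,dt+\Delta\Big[\tfrac12\dot x_i^2+\lambda x_i\dot x_i\Big]_0^T. \tag{10}
$$

Over long intervals, the actual operator thus meets an effective extra damping $\lambda\Delta$, only because a heavier operator is admissible.

## IV. Lower Bounds and Their Proofs

### A. Rigid Body Part

The first theorem allows $\Theta$ to be unbounded in any direction, such as a link mass or a payload. No convexity is required.

**Theorem 1.** Let $\Theta$ be unbounded. There are a set point $q_d$ and a direction $a\ne0$, depending only on the robot and $\Theta$, with the following property. For every regular controller that is virtually stable on $\Theta$, every $\theta\in\Theta$, and every pulse train in the direction $a$, the run at $q_d$ is almost surely not successful.

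**Proof.** Choose $\theta_j\in\Theta$ with $\|\theta_j\|\to\infty$ and $\theta_j/\|\theta_j\|\to\vartheta$. Then $\|\vartheta\|=1$ and $M_\vartheta\succeq0$. Take $q_d$ and $a$ from Lemma 3. For the given $\theta$, put $\vartheta_j=(\theta_j-\theta)/\|\theta_j\|$, so that $\vartheta_j\to\vartheta$.

Consider a successful run. By (2), $\int_0^Tx\,dt$ is bounded. By (7),

$$
\int_0^T(|\dot x|^2+\lambda^2|x|^2)\,dt=\int_0^T|s|^2dt-\lambda|x(T)|^2=O(E(T)). \tag{11}
$$

Fix $j$ and integrate (8) for $\vartheta_j$. The total derivative and the linear term in (9) contribute $O(1)$. The remainder in (9) contributes $o(E(T))$, by (11) and $x\to0$. Therefore

$$
\int_0^Ts^T\mathcal T_{\vartheta_j}dt=\lambda\int_0^TQ_{\vartheta_j}dt+o(E(T)).
$$

Apply Lemma 2 with $\theta'=\theta_j$. Since $V(\theta_j)/E(T)\to0$,

$$
\limsup_{T\to\infty}\frac{\lambda}{E(T)}\int_0^TQ_{\vartheta_j}dt\le\frac C{\|\theta_j\|},
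$$

with $C$ independent of $j$.

By linearity, $|Q_\vartheta-Q_{\vartheta_j}|\le C'\|\vartheta-\vartheta_j\|(|x|^2+|\dot x|^2)$. Use (11) and let $j\to\infty$. Since $Q_\vartheta\ge0$, we obtain $\int_0^TQ_\vartheta dt=o(E(T))$.

Lemma 3 then gives $\int_0^Tw^2dt=o(E(T))$ for $w=a^Tx$ or for $w=a^T\dot x$. By Lemma 1, bounded runs with this property have probability zero. ∎

### B. Actuator Dynamics Part

In [1], each joint inertia includes an unknown human contribution for which no bound is given. In that case boundedness alone fails, and it fails in every posture.

**Theorem 2.** Suppose $\Theta$ contains $\theta$ and contains $\theta+\Delta\iota_i$ for arbitrarily large $\Delta$. Fix any set point and any regular controller, and apply a pulse train with $a=u_i$.

(a) If the controller is virtually stable on $\Theta$, the run of $\theta$ is almost surely not bounded.

(b) Suppose instead that (3) holds for each $\theta'\in\Theta$ with $V(\theta')$ replaced by $V(\theta')+\epsilon(\theta')T$. Suppose also that, for constant amplitudes $\delta_j=\delta>0$, the run of $\theta$ is bounded with positive probability. Then there is $c>0$ such that $\epsilon(\theta+\Delta\iota_i)\ge c\Delta$ for all sufficiently large admissible $\Delta$.

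**Proof.** (a) On a bounded run, the last bracket in (10) is bounded. By (7) and (10),

$$
\limsup_{T\to\infty}\frac1{E(T)}\int_0^T\dot x_i^2dt\le\frac C{\lambda\Delta}
$$

for arbitrarily large $\Delta$. The left side is therefore zero, and Lemma 1 applies.

(b) By Lemma 1, some bounded run satisfies $\int_0^N\dot x_i^2dt\ge c'N$ for all large $N$, with $c'>0$. On this run $|s^Td|\le C$. The derivation of (10) remains valid with the extra term $\epsilon(\theta')T$ on the right. Dividing by $T=N$ and letting $N\to\infty$ gives $\lambda c'\Delta\le\epsilon(\theta+\Delta\iota_i)+C$. ∎

**Remark 2.** Theorem 2 extends to required velocities $\dot q_{ri}=\dot q_{di}+v_i$ of two other common types. One is $v_i=\varphi_i(e_i)$ with $\varphi_i\in C^1$ and $\varphi_i'>0$. The other is $v_i=\lambda_ie_i+\lambda_i'\int e_i$ with $\lambda_i>0$, where the integral is a controller state. At a set point,

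$$
s_i\ddot q_i=\dot v_i\dot e_i+\frac d{dt}\big(v_i\dot q_i-\tfrac12\dot q_i^2\big).
$$

On a bounded run, both types give $\int_0^Ts_i\ddot q_i\,dt\ge c\int_0^T\dot x_i^2dt-C$ with $c>0$. Together with Lemma 2, this is all the proof uses.

The next theorem needs no regularity, so it covers time-varying, switching, and infinite-dimensional controllers. It also applies to bounded sets $\Theta$. The *torque rate* $R$ of a run on $[0,T]$ is the Lipschitz constant of $t\mapsto\tau(t)$, which may be infinite.

**Theorem 3.** Fix an operator $\theta$, a set point, a joint $i$, and $\delta,b>0$. There are positive constants $c,h_0,\Delta_0$, independent of the controller, with the following property. Let the controller be virtually stable on a set containing $\theta$ and $\theta'=\theta+\Delta\iota_i$, where $\Delta\ge\Delta_0$, and let

$$
T\ge\Delta\,\big(V(\theta')+\Delta\big).
$$

Apply the square wave $d(t)=\delta\,\mathrm{sgn}(\sin(\pi t/h))\,u_i$ with $h=h_0/\Delta$. Then every run of $\theta$ on $[0,T]$ that satisfies $|e|+|\dot e|\le b$ has $R\ge c\Delta$.

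In particular, suppose $\theta+\Delta\iota_i$ is admissible for all large $\Delta$, with $V(\theta+\Delta\iota_i)=O(\Delta^p)$ and $p\ge1$. Then there is $c'>0$ such that, for every large $T$, some HET with $|d|\le\delta$ forces

$$
R\ge c'\,T^{1/(p+1)} \tag{12}
$$

on every run on $[0,T]$ that satisfies this error bound.

**Proof.** The constants $C,C_1,C_2$ below depend only on the robot, $\theta$, $\lambda$, $\delta$, and $b$. Once $h_0$ is chosen, we take $\Delta_0\ge1$ large enough that $h\le\min(1/2,1/\lambda)$. Note that $T\ge1$. Put $X^2=\int_0^T\dot x_i^2dt$.

*Virtual stability makes $X$ small.* The primitive $P(t)=\int_0^td_i\,dt'$ lies in $[0,\delta h]$. Integration by parts gives

$$
-\int_0^Ts^Td\,dt=\int_0^T(d_i-\lambda P)\dot x_i\,dt+\lambda P(T)x_i(T)\le2\delta\sqrt T\,X+\delta b.
$$

Hence (10) yields $\lambda\Delta X^2\le V(\theta')+C\Delta+2\delta\sqrt T\,X$. By Young's inequality and the condition on $T$,

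$$
X^2\le\frac{2(V(\theta')+C\Delta)}{\lambda\Delta}+\frac{4\delta^2T}{\lambda^2\Delta^2}\le\frac{C_1T}{\Delta^2}. \tag{13}
$$

*A slow torque makes $X$ large.* We may assume $R<\infty$. Integrating $\frac d{dt}(M_\theta\dot q)=\tau+d+\nabla_q\mathcal K_\theta-\nabla U_\theta$ bounds the mean of $\tau$ on every unit interval. Thus $|\tau|\le C+R$ and $|\ddot q|\le C(1+R)$. Consequently,

$$
\ddot x_i=w+(M_\theta^{-1})_{ii}\,d_i,\qquad w=u_i^TM_\theta^{-1}(\tau-\mathcal C_\theta\dot q-\nabla U_\theta),
$$

where $w$ has Lipschitz constant at most $C_2(1+R)$. Let $\mu=\min_q(M_\theta^{-1})_{ii}>0$, and suppose that

$$
C_2(1+R)h\le\mu\delta/2. \tag{14}
$$

Put $\psi(t)=\sin(\pi t/h)$. Let $T'$ be the largest multiple of $2h$ not exceeding $T$, so that $T'\ge T/2$. On each period, $\psi$ has zero mean and $w$ differs from its midpoint value by at most $\mu\delta/2$. Since $\psi d_i=\delta|\psi|$,

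$$
\frac{\mu\delta T'}\pi=\frac{\mu\delta}2\int_0^{T'}|\psi|\,dt\le\int_0^{T'}\psi\ddot x_i\,dt=-\int_0^{T'}\dot\psi\dot x_i\,dt\le\frac\pi h\sqrt{\frac{T'}2}\,X.
$$

It follows that $X\ge\mu\delta h\sqrt T/\pi^2$. With $h_0=2\pi^2\sqrt{C_1}/(\mu\delta)$, this contradicts (13).

So (14) fails, which means $1+R>\mu\delta\Delta/(2C_2h_0)$. Enlarging $\Delta_0$ gives $R\ge c\Delta$. For (12), take $\Delta$ to be a sufficiently small constant multiple of $T^{1/(p+1)}$. ∎

**Remark 3.** Gradient adaptation has $p=2$, for which (12) gives $T^{1/3}$. The controller of [1] has $p=1$, for which it gives $T^{1/2}$. No redesign that keeps a linear transient cost can avoid the latter bound.

## V. Results

This section gives constructions that match the lower bounds and then returns to the controller of [1].

First consider one joint with a vertical axis, so that $m\ddot q=\tau+d$ with $m>0$ unknown. For $p>1$ and $k>0$, put $\alpha=1/(p-1)$ and use the mirror-descent law

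$$
\tau=ks+\hat m(\xi)\ddot q_r,\qquad \dot\xi=s\ddot q_r,\qquad \hat m(\xi)=\max(\xi,0)\,(1+\xi^2)^{(\alpha-1)/2}, \tag{15}
$$

with $\xi(0)=0$.

**Theorem 4.** Controller (15) is regular and virtually stable for all $m>0$, with $V(m)=O((1+m)^p)$. For each $m\le k/(4\lambda)$ and $\delta>0$, there are constants $b,C$ such that every set-point run with $|d|\le\delta$ satisfies

$$
|e|+|\dot e|\le b,\qquad |\dot\tau(t)|\le C(1+t)^{1/(p+1)}
$$

for almost all $t\ge0$. Hence the exponent in (12) cannot be increased for any $p>1$.

**Proof.** The proof is given in Appendix B.

Now return to $n$ joints and let $\Theta$ be bounded. Its elements have representatives in a box $[-\rho,\rho]^{11n}$. Define the regressor $Y$ and the barrier $B$ by

$$
Y\vartheta=M_\vartheta\ddot q_r+\mathcal C_\vartheta\dot q_r+\nabla U_\vartheta,\qquad B(e_a)=\frac12\sum_i\log\frac{k_b^2}{k_b^2-e_{ai}^2},
$$

where $k_b>0$. Let $\ell=\hat\theta-\mathrm{sat}_\rho(\hat\theta)$, with componentwise saturation, and take

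$$
\tau=\kappa s+Y\hat\theta+\nabla B(e_a),\qquad \dot{\hat\theta}=Y^Ts-\ell. \tag{16}
$$

The ingredients are known: the Slotine-Li law [3], switching leakage [10], [13], and the logarithmic barrier [19]. The law can be evaluated link by link, and its only prior information about the operator is the number $\rho$.

**Theorem 5.** For every $\kappa>0$, controller (16) is regular and virtually stable on $\Theta$. For every $\theta\in\Theta$, every reference, and every bounded $d$, the errors, estimates, and torque are bounded, and $\sup_{t,i}|e_{ai}(t)|<k_b$.

Moreover, there is a constant $c_0$, depending only on the robot, $\lambda$, and $k_b$, such that for $\kappa>c_0\rho$ every set-point run with $d\to0$ is successful.

**Proof.** The proof is given in Appendix C.

The two directions combine into the following characterization.

**Theorem 6.** Under Assumption 1 and with the required velocity (2), the following are equivalent for any set $\Theta$ of operators:

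1. $\Theta$ is bounded.
2. Some regular controller is virtually stable on $\Theta$ and has a successful run at every set point, for every $\theta\in\Theta$ and every $d\to0$.

**Proof.** Theorem 5 shows that 1 implies 2. If $\Theta$ is unbounded, Theorem 1 with $\delta_j=\varepsilon/\sqrt{j+1}$ shows that 2 fails. ∎

**Remark 4.** Consider the controller of [1], made regular as in Remark 1. If $d\in L_2$, then (4) gives $\nu(t)\le\nu(0)+\|d\|_2^2/(4k)$. This bounds the errors, integrators, and network weights. It also keeps the pseudo-inertia estimates in a compact subset of the positive definite cone, and keeps $e_a$ away from the barrier. Since $s\in L_2$, we have $e\to0$, and the run is successful.

For random pulses with bounded amplitudes on one joint, the threshold is therefore exact. The run is successful if $\sum\delta_j^2<\infty$, and by Theorem 2 it is almost surely not bounded otherwise. With ideal actuators, the conclusion of [1, Theorem 4] thus fails for general bounded HET, and no regular controller that is virtually stable for all operators restores it.

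## VI. Conclusion

With ideal actuators, no force sensing, and the standard required velocity, the parameter bounds of VDC can be reduced to one number. For finite-dimensional Lipschitz feedback, that last bound cannot be removed without losing either virtual stability or robustness to arbitrarily small, vanishing human torques. For arbitrary controllers that keep the errors bounded, admitting an extra joint inertia $\Delta$ eventually costs a worst-case torque rate of order at least $\Delta$.

The lower bounds do not cover controllers that measure the HET, or required velocities other than (2) and, for Theorem 2, those of Remark 2. Sharpness of the exponent in (12) is proved only for $p>1$.

## VII. Appendix

### A. Proof of Lemma 1

Write the closed loop as $\dot z=F(z)+G(z)d$, where $z=(q,\dot q,\xi)$, $F$ is locally Lipschitz, and $Gd=(0,M_\theta^{-1}d,0)$. Put $\mu=\min_qa^TM_\theta^{-1}a>0$ and $\bar g=\max_q|M_\theta^{-1}a|$.

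Fix a compact set $K\subset\mathcal O$ and a compact neighborhood $K'\subset\mathcal O$ of it. Let $L$ be a Lipschitz constant of $F$ on $K'$. Choose $t_0\in(0,1]$ so small that $|a|L\bar g\,t_0\exp(L)\le\mu/2$, and so that solutions starting in $K$ with $|d|\le|a|\sup_j\delta_j$ remain in $K'$ for time $t_0$.

Suppose $z(j)\in K$. Let $z^\pm(t)$, $0\le t\le t_0$, be the two continuations from time $j$ that correspond to $\sigma_j=\pm1$. With $\Phi(t)=\int_0^t\phi\,dt'$, Gronwall's inequality gives

$$
|z^+(t)-z^-(t)|\le2\bar g\exp(L)\,\delta_j\Phi(t).
$$

Subtracting the two velocity equations then gives

$$
a^T(\dot q^+-\dot q^-)(t)\ge2\mu\delta_j\Phi(t)-2|a|L\bar g\,t\exp(L)\,\delta_j\Phi(t)\ge\mu\delta_j\Phi(t).
$$

Integrating once more yields $a^T(q^+-q^-)(t)\ge\mu\delta_j\int_0^t\Phi\,dt'$.

Fix either choice of $w$. These bounds give $\|w^+-w^-\|_{L_2(0,t_0)}\ge2c\delta_j$, where $c>0$ does not depend on $j$ or on $z(j)\in K$. At least one sign therefore produces $\int_j^{j+t_0}w^2dt\ge c^2\delta_j^2$. Call that sign $\sigma_j^*$. Set $\sigma_j^*=1$ if both signs qualify, or if the run is not in $K$ at time $j$.

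Each $\sigma_j^*$ is a function of $\sigma_0,\dots,\sigma_{j-1}$. Hence the indicators $I_j$ of the events $\sigma_j=\sigma_j^*$ are independent, with mean $1/2$.

Let $A_j=\sum_{l\le j}\delta_l^2$. The amplitudes are bounded and $A_j\to\infty$, so $\sum\delta_j^4/A_j^2<\infty$, where terms with $A_j=0$ are omitted. Kolmogorov's convergence criterion and Kronecker's lemma give $A_N^{-1}\sum_{j\le N}\delta_j^2I_j\to1/2$ almost surely.

Since $E(N)=|a|^2\|\phi\|_2^2A_{N-1}$, the claim holds almost surely on the event that the run stays in $K$. A countable compact exhaustion of $\mathcal O$ completes the proof. ∎

### B. Proof of Theorem 4

The function $\hat m$ is locally Lipschitz, so (15) is regular. Let $\Psi(\xi)=\int_0^\xi\hat m$ and $\Psi^*(m)=\sup_\xi(m\xi-\Psi(\xi))$. Since $\Psi$ vanishes for $\xi\le0$ and grows like $\xi^{1+\alpha}$, we have $\Psi^*(m)=O((1+m)^p)$. The function

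$$
\nu=\tfrac12ms^2+\Psi(\xi)-m\xi+\Psi^*(m)
$$

is nonnegative and satisfies $\dot\nu=-ks^2-sd$. This proves (3) with $V(m)=\Psi^*(m)$.

At a set point, put $D=k+\lambda\hat m(\xi)\ge k$ and $J=\lambda\int_0^t\dot x^2dt'$. Then

$$
m\ddot x+D\dot x+k\lambda x=d,\qquad \xi=J+\tfrac12\lambda^2x^2.
$$

Let $\beta=2m/k$, $y=x+\beta\dot x$, and $r=2\delta/(k\lambda)$. While $|y|\le r$, the equation $\beta\dot x=y-x$ gives $|x|\le r$. If $|y|$ first reached $r$ with $y=r$, then $\dot x\ge0$ there and

$$
\dot y\le\Big(\frac{4\lambda m}k-1\Big)\dot x+\frac2k(\delta-k\lambda r)\le-\frac{2\delta}k.
$$

By continuity of the state, $\dot y<0$ almost everywhere just before that time, which is impossible. The case $y=-r$ is symmetric. Hence $x$ and $\dot x$ are bounded uniformly in $d$, and the run exists for all time.

For $\xi\ge0$ we have $0\le\hat m'\le C(1+\hat m)$, so $|\dot D|\le CD$. The damping torque $v=D\dot x$ therefore satisfies

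$$
\dot v=\frac Dm(d-k\lambda x-v)+\dot D\dot x=\frac Dm\big(O(1)-v\big).
$$

It follows that $v$ is bounded and $|\dot v|\le CD$.

Finally, $D$ is comparable to $(1+J)^\alpha$, so $\dot J=\lambda v^2/D^2\le C(1+J)^{-2\alpha}$. Integration gives

$$
D\le C(1+t)^{\alpha/(2\alpha+1)}=C(1+t)^{1/(p+1)}.
$$

Since $\tau=-v-k\lambda x$, the bound on $\dot\tau$ follows. ∎

### C. Proof of Theorem 5

The controller state is $(e_a,\hat\theta)$, with $\dot e_a=s$, and $\mathcal O$ is the region where $|e_{ai}|<k_b$ for all $i$. The controller is regular there.

The difference $y=e_a-e$ satisfies $\dot y=\lambda(e_a-y)$. Hence the set $\mathcal D\subset\mathcal O$ on which $|y_i|\le k_b$ for all $i$ is forward invariant. Runs start in $\mathcal D$, and $|e_i|\le2k_b$ on $\mathcal D$.

*Virtual stability.* With $\tilde\theta=\hat\theta-\theta$, the error equation is

$$
M_\theta\dot s+\mathcal C_\theta s=-\kappa s-Y\tilde\theta-\nabla B(e_a)-d. \tag{17}
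$$

For every $\theta_*$ in the box, $(\hat\theta-\theta_*)^T\ell\ge|\ell|^2$. Thus $\nu=\frac12s^TM_\theta s+B(e_a)+\frac12|\tilde\theta|^2$ satisfies

$$
\dot\nu\le-\kappa|s|^2-|\ell|^2-s^Td,
$$

which gives (3).

*Boundedness.* Let $d$ be bounded. Since $|\tilde\theta|^2\le2|\ell|^2+C$, we have $\dot\nu\le-\frac\kappa2|s|^2-\frac12|\tilde\theta|^2+C$.

On $\mathcal D$, the norms of $Y$, $\dot M_\theta$, and $\mathcal C_\theta$ are at most $C(1+|s|)$. Convexity gives $e_a^T\nabla B\ge B$. Therefore (17) yields

$$
\frac d{dt}(e_a^TM_\theta s)\le C\big(1+|s|^2+|\tilde\theta|^2\big)-B(e_a).
$$

For small $\varepsilon>0$, the function $\nu_\varepsilon=\nu+\varepsilon e_a^TM_\theta s$ satisfies $\nu_\varepsilon\ge\nu/2-C$ and $\dot\nu_\varepsilon\le-c\nu_\varepsilon+C$ with $c>0$. So $\nu$ is bounded. This bounds $s$ and $\hat\theta$, keeps $e_a$ away from the barrier, and hence bounds $\tau$.

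*Convergence at a set point.* Define $Y_0$ by $Y_0\vartheta=\nabla U_\vartheta(q_d)$. On $\mathcal D$ we have $\|Y-Y_0\|\le C(|e|+|\dot e|)$.

The map $\nabla B$ is a homeomorphism from $(-k_b,k_b)^n$ onto $\mathbb R^n$. For each $\theta_*$ in the box, let $\eta_*$ solve $\nabla B(\eta_*)=Y_0(\theta-\theta_*)$. The points $(e,\dot e,e_a,\hat\theta)=(0,0,\eta_*,\theta_*)$ form a compact set $\mathcal E$ of equilibria of the unforced system. To each of them attach the function

$$
\nu_*=\tfrac12s^TM_\theta s+\kappa\lambda|e|^2+\tfrac12|\hat\theta-\theta_*|^2+B(e_a)-B(\eta_*)-\nabla B(\eta_*)^T(e_a-\eta_*).
$$

It is nonnegative, vanishes only at that equilibrium, and has compact sublevel sets in $\mathcal O$. For $d=0$, on $\mathcal D$,

$$
\begin{aligned}
\dot\nu_*&=-\kappa(|\dot e|^2+\lambda^2|e|^2)+s^T(Y-Y_0)(\theta-\theta_*)-(\hat\theta-\theta_*)^T\ell\\
&\le-(\kappa-c_0\rho)(|\dot e|^2+\lambda^2|e|^2)-|\ell|^2,
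\end{aligned}
$$

where $c_0$ depends only on the robot, $\lambda$, and $k_b$.

Let $\kappa>c_0\rho$. By LaSalle's principle and (17), every unforced solution in $\mathcal D$ approaches $\mathcal E$. The continuous function $W=\min_{\theta_*}\nu_*$ vanishes exactly on $\mathcal E$, and it decreases to zero along the unforced flow $\Gamma_t$.

Now let $d\to0$. The run is bounded, so its limit set $\Omega\subset\mathcal D$ is compact. By the Arzelà-Ascoli theorem, each point of $\Omega$ lies on an unforced solution that stays in $\Omega$ for all positive and negative times, as in [20]. Hence $\Gamma_t(\Omega)=\Omega$.

By Dini's theorem, $W\circ\Gamma_t\to0$ uniformly on $\Omega$. Since $\max_\Omega W=\max_\Omega W\circ\Gamma_t$ for every $t$, we conclude that $W=0$ on $\Omega$. Thus $\Omega\subset\mathcal E$ and $e\to0$. ∎

## References

[1] M. Hejrati and J. Mattila, "Physical human-robot interaction control of an upper limb exoskeleton with a decentralized neuro-adaptive control scheme," *IEEE Trans. Control Syst. Technol.*, doi:10.1109/TCST.2023.3338112. Numbering follows arXiv:2209.14823.

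[2] W.-H. Zhu, *Virtual Decomposition Control: Toward Hyper Degrees of Freedom Robots*. Springer, 2010.

[3] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, vol. 6, no. 3, 1987.

[4] R. Ortega and M. W. Spong, "Adaptive motion control of rigid robots: A tutorial," *Automatica*, vol. 25, no. 6, 1989.

[5] T. Lee, J. Kwon, and F. C. Park, "A natural adaptive control law for robot manipulators," in *Proc. IEEE/RSJ IROS*, 2018.

[6] M. Hejrati and J. Mattila, "Decentralized nonlinear control of redundant upper limb exoskeleton with natural adaptation law," arXiv:2208.12184, 2022.

[7] N. M. Boffi and J.-J. E. Slotine, "Implicit regularization and momentum algorithms in nonlinearly parameterized adaptive control and prediction," arXiv:1912.13154.

[8] M. Hejrati, A. H. Barjini, G. Alcan, and J. Mattila, "Adaptive modular geometric control of robotic manipulators," arXiv:2603.03965, 2026.

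[9] C. E. Rohrs, L. Valavani, M. Athans, and G. Stein, "Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics," *IEEE Trans. Autom. Control*, vol. 30, no. 9, 1985.

[10] J. S. Reed and P. A. Ioannou, "Instability analysis and robust adaptive control of robotic manipulators," *IEEE Trans. Robot. Autom.*, vol. 5, no. 3, 1989.

[11] H. M. Schwartz, G. Warshaw, and T. Janabi, "Issues in robot adaptive control," in *Proc. American Control Conf.*, 1990.

[12] H. Berghuis, R. Ortega, and H. Nijmeijer, "A robust adaptive robot controller," *IEEE Trans. Robot. Autom.*, vol. 9, no. 6, 1993.

[13] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.

[14] N. Sadegh and R. Horowitz, "Stability and robustness analysis of a class of adaptive controllers for robotic manipulators," *Int. J. Robot. Res.*, vol. 9, no. 3, 1990.

[15] I. Karafyllis and M. Krstic, "Deadzone-adapted disturbance suppression control for global practical IOS and zero asymptotic gain to matched uncertainties," arXiv:2311.07938, 2023.

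[16] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, no. 12, 2000.

[17] Z. Liu, "Fundamental limits of adaptive stabilization with an unknown growth exponent," arXiv:2609.02740, 2026.

[18] H. B. McMahan and F. Orabona, "Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations," in *Proc. COLT*, 2014.

[19] K. P. Tee, S. S. Ge, and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, vol. 45, no. 4, 2009.

[20] L. Markus, "Asymptotically autonomous differential systems," in *Contributions to the Theory of Nonlinear Oscillations III*. Princeton Univ. Press, 1956.
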